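# The Optimal Worst-Case Rate of Deterministic Steepest Descent without Line-Search on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider steepest descent along geodesics for functions whose Hessian lies between $m$ and $L$, $0<m<L$, on complete Riemannian manifolds with no bound on the curvature. Let $\rho=(L-m)/(L+m)$. For every $n$, we prove that the best worst-case reduction of the gradient norm in $n$ steps, over all deterministic step size rules that use no trial points, is exactly $\rho^n$. The rules may use the optimal value and all derivatives along the path already travelled. Thus the constant step $2/(m+L)$ is optimal, which is false in Euclidean space. We also show that the worst-case linear rate of the exact line-search is strictly slower than $\rho$, already on Hadamard surfaces, and that a backtracking rule using the optimal value is strictly faster. The lower bounds come from smooth surfaces that depend on $n$.

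## 1 Introduction

Descent methods are basic tools of optimization on Riemannian manifolds; see [1–3]. Their linear convergence needs no assumption on the curvature. It is enough that the Hessian of the cost function lies between two constants $0<m<L$. Throughout, we write

$$\kappa=\frac Lm,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$

Luenberger [4] found the local asymptotic rate of steepest descent along geodesics, and Udrişte [1] proved linear convergence with the exact line-search. Curvature-free rates for constant steps can be found in [3, Theorem 11.29] and [5]. Li, Huang, Ansari and Yao [6] carried the inexact line-search of Shi and Shen [7] over to manifolds. Its first trial step is computed from a Hessian approximation $B_k$. They proved R-linear convergence with a factor $1-O(\kappa^{-2})$ that does not involve the curvature. This raises the question of how far a better choice of $B_k$, and hence of the step, can reduce such a factor.

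In Euclidean space, the choice of steps matters a great deal. De Klerk, Glineur and Taylor [8] showed that the exact line-search and the constant step $2/(m+L)$ have the same worst-case factor, namely $\rho^2$ for function values. Altschuler and Parrilo [9] showed that two unequal steps fixed in advance already beat the constant step. Their silver schedule needs only $O(\kappa^{0.79}\log(1/\varepsilon))$ iterations; see [10] for gradient norms and [11] for a nearly matching lower bound. Park et al. [12] transferred silver steps to manifolds, for function classes defined through a generalized notion of geodesic convexity.

On the other side, Hamilton and Moitra [13] and Criscitiello and Boumal [14,15] proved that negative curvature obstructs acceleration. On hyperbolic balls of radius of order $\kappa$, reducing the distance to the minimizer by a fixed factor takes order $\kappa$ queries, up to logarithms. These bounds cover much more general first-order methods than ours. However, they concern large $\kappa$ and do not determine a rate per iteration.

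In this paper, we determine the optimal curvature-free rate of steepest descent without line-search, and we compare it with two line-searches. The following results hold for every $\kappa>1$.

(a) For every deterministic step size rule without trial points, and every $n$, the worst-case ratio of the final gradient norm to the initial one is at least $\rho^n$. The constant step $2/(m+L)$ attains this value (Theorem 4.1). The bound covers all predetermined schedules, the Polyak and Barzilai–Borwein steps, and the first trial step of [6] with any $B_k$ computed along the path.

(b) The worst-case factor of the exact line-search, over arbitrarily many steps, is at least

$$\rho_{\rm ex}=\Big(1-\frac1\kappa\Big)\Big(1-\frac1{2\kappa}\Big)\Big(2-\frac1\kappa\Big)^{-1/(2\kappa)}>\rho ,$$

even on Hadamard surfaces (Theorem 4.2). So the Euclidean rate of [8] does not extend to them.

(c) A backtracking rule that uses the optimal value has a factor strictly smaller than $\rho$ on all complete manifolds (Theorem 4.3). Hence the exclusion of trial points in (a) is necessary.

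In (a) and (b), the surface depends on $n$, and no uniform bound on the size of its curvature is claimed. The proof of (a) follows the resisting oracle principle of Nemirovsky and Yudin [16], also used in [13–15]. Here the adversary builds the manifold itself. It folds copies of a plane quadratic along gradient lines and inserts warped strips between them.

Section 2 fixes the setting. Section 3 constructs the surfaces and proves the estimate for one step. Section 4 contains the three results on the convergence rate.

## 2 Preliminaries

We use standard facts of Riemannian geometry from [3,17]. Let $\mathcal F(m,L)$ be the class of pairs $(M,f)$, where $(M,g)$ is a complete connected Riemannian manifold and $f\in C^2(M)$ satisfies

$$m\|v\|^2\le g(\operatorname{Hess}f(z)[v],v)\le L\|v\|^2,\qquad \forall z\in M,\ v\in T_zM. \tag{1}$$

Such a function has a unique minimizer $z^*$. With $F=f-f(z^*)$, we have

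$$m\,d(z,z^*)\le\|\operatorname{grad}f(z)\|\le L\,d(z,z^*),\qquad 2mF\le\|\operatorname{grad}f\|^2\le 2LF. \tag{2}$$

The steepest descent method is

$$z_{k+1}=\exp_{z_k}(\alpha_kd_k),\qquad d_k=-\operatorname{grad}f(z_k),\qquad \alpha_k>0. \tag{3}$$

We put $G_k=\|d_k\|$. For these directions, the line-search of [6] reads as follows. Given $\beta,\sigma\in\,]0,1[$ and a positive definite $B_k$, set $s_k=G_k^2/g(B_k[d_k],d_k)$. Then $\alpha_k$ is the first number $\alpha$ among $s_k,\beta s_k,\beta^2s_k,\dots$ for which

$$f(\exp_{z_k}(\alpha d_k))-f(z_k)\le-\sigma\alpha\Big(1-\frac{\alpha}{2s_k}\Big)G_k^2. \tag{4}$$

**Remark 2.1** The rates in [6] are stated for a retraction $R$ whose curves $t\mapsto R_z(tv)$ have zero acceleration, so $R=\exp$. That paper also assumes that every differential $DR_z(v)$ is an isometry. Then $R_z$ is a local isometry from a Euclidean space, and $M$ is flat. Since the intended examples are curved, we do not impose this assumption.

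**Definition 2.1** A deterministic step size rule is called *trial-free* if $\alpha_k$ depends only on $m$, $L$, $k$, the optimal value, and the germs of $g$ and $f$ along the broken geodesic through $z_0,\dots,z_k$. That is, two runs with the same optimal value take the same step $\alpha_k$ whenever an isometry between neighborhoods of their paths up to $z_k$ matches the paths and the functions.

Predetermined schedules are trial-free, including those designed for a known number of steps. So are the Polyak step $F(z_k)/G_k^2$ and the Barzilai–Borwein step with parallel transport [18]. Another example is $\alpha_k=s_k$, where $B_k$ is the exact Hessian or is obtained from a multiple of the identity by quasi-Newton updates along the path.

**Definition 2.2** For a step size rule $\mathcal A$, let

$$e_n(\mathcal A)=\sup\frac{G_n}{G_0},\qquad r(\mathcal A)=\limsup_{n\to\infty}e_n(\mathcal A)^{1/n},$$

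where the supremum is over $(M,f)\in\mathcal F(m,L)$ and $z_0\ne z^*$. We call $r(\mathcal A)$ the *worst-case R-linear factor*.

By (2), $r(\mathcal A)$ does not change if $G_n$ is replaced by $d(z_n,z^*)$ or by $\sqrt{F(z_n)}$.

Fix $z\in M$, and let $e=\operatorname{grad}f(z)$ and $\gamma(t)=\exp_z(-te)$. Let $Y(t)$ and $H(t)$ be the gradient and the Hessian at $\gamma(t)$, carried back to $T_zM$ by parallel transport. Then

$$Y(0)=e,\qquad Y'(t)=-H(t)e,\qquad (f\circ\gamma)'(t)=-\langle Y(t),e\rangle. \tag{5}$$

The next estimate is the usual Euclidean one.

**Lemma 2.1** *For $(M,f)\in\mathcal F(m,L)$, the method (3) satisfies*

$$G_{k+1}\le\max\{|1-\alpha_km|,\,|1-\alpha_kL|\}\,G_k .$$

*In particular, $G_n\le\rho^nG_0$ for the constant step $2/(m+L)$. The line-search (4) selects this step if $B_k=\frac{m+L}2I$ and $\sigma\le2/(\kappa+1)$.*

*Proof* By (5), $Y(\alpha)=(I-\alpha\bar H)e$, where $\bar H$ is the mean of $H$ over $[0,\alpha]$. The spectrum of $\bar H$ lies in $[m,L]$, which gives the estimate. For $s_k=2/(m+L)$, condition (1) shows that $f$ decreases by at least $s_k(1-Ls_k/2)G_k^2=s_kG_k^2/(\kappa+1)$. This implies (4). □

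## 3 Construction of Surfaces

In this section, $\kappa>1$ is arbitrary, and the Hessian bounds are normalized to $1$ and $\kappa$.

**Definition 3.1** A *profile* is a smooth, compactly supported function $\chi:\mathbb R\to[0,\infty[$ such that $D:=2\chi-\chi'^2\ge0$.

Let $\chi=\chi(\vartheta)$ be a profile, and let $b=b(x)$ be smooth on $]0,\infty[$ with $b>0$ and $b'>0$. On the half-plane $\{(x,\vartheta):x>0\}$, define

$$\hat g=2\chi\,db^2+2b\chi'\,db\,d\vartheta+b^2d\vartheta^2,\qquad g=dx^2+\hat g,\qquad f=\frac{x^2}2+\lambda P, \tag{6}$$

where $\lambda=xb'/b$ and $P=b^2\chi$. Products of one-forms are symmetrized. The form $\hat g$ is positive semidefinite, and $\det g=b^2(1+b'^2D)>0$. So $g$ is a Riemannian metric, and

$$\|dx\|\le1,\qquad \|d\vartheta\|^2\le(1+2\chi b'^2)/b^2. \tag{7}$$

**Lemma 3.1** *Let $X=x\,\partial_x$. Then $\|dP\|^2\le2P$ and*

$$df=g(X,\cdot)+P\,d\lambda,\qquad \operatorname{Hess}f=dx^2+\lambda\hat g+2\,d\lambda\,dP+P\operatorname{Hess}\lambda. \tag{8}$$

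*The Hessian of $x$ and the Gauss curvature are*

$$\operatorname{Hess}x=\frac{b'\big(b(1-\chi'')\,d\vartheta^2-b''D\,dx^2\big)}{1+b'^2D},\qquad K=-\frac{b''(1-\chi'')}{b\,(1+b'^2D)^2}. \tag{9}$$

*Proof* The field $X_0=b\,\partial_b$ satisfies

$$\hat g(X_0,\cdot)=dP,\qquad \hat g(X_0,X_0)=2P,\qquad \mathcal L_{X_0}\hat g=2\hat g,$$

where $\mathcal L$ is the Lie derivative. The Cauchy–Schwarz inequality for $\hat g$ gives $\|dP\|^2\le2P$. Since $X=\lambda X_0$, we get

$$g(X,\cdot)=x\,dx+\lambda\,dP,\qquad \tfrac12\mathcal L_Xg=dx^2+\lambda\hat g+d\lambda\,dP.$$

The first identity gives the formula for $df$. Its symmetrized covariant derivative, together with the second identity, gives the formula for $\operatorname{Hess}f$.

The formulas (9) are local. Adding a positive constant to $\chi$ and letting it tend to zero, we may assume that $D>0$. Let $c(\vartheta)$ be a plane curve with $|c|^2=2\chi$ whose polar angle has derivative $\sqrt D/(2\chi)$. It has unit speed, and $(x,\vartheta)\mapsto(x,b(x)c(\vartheta))$ is an isometric immersion into $\mathbb R^3$. If $\nu$ is a unit normal of $c$, then

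$$\langle c,\nu\rangle^2=D,\qquad \langle c,\nu\rangle\langle c'',\nu\rangle=\langle c,c''\rangle=\chi''-1.$$

The unit normal and the second fundamental form of the immersion are

$$N=\frac{(-b'\langle c,\nu\rangle,\ \nu)}{\sqrt{1+b'^2D}},\qquad \mathrm{II}=\frac{b''\langle c,\nu\rangle\,dx^2+b\langle c'',\nu\rangle\,d\vartheta^2}{\sqrt{1+b'^2D}}.$$

Now (9) follows from $\operatorname{Hess}x=N_1\,\mathrm{II}$, where $N_1$ is the first component of $N$, and from $K=\det\mathrm{II}/\det g$. □

We denote by $\Sigma_\chi$ the half-plane with the data (6) for $b=x^\kappa$. There $\lambda=\kappa$, so (8) gives

$$\operatorname{grad}f=X,\qquad g\le\operatorname{Hess}f=dx^2+\kappa\hat g\le\kappa g. \tag{10}$$

Thus the Hessian bounds hold for every profile. The surface $\Sigma_\chi$ is not complete, and the next lemma repairs this.

**Lemma 3.2** *Let $\chi$ be a profile, $C\subset\Sigma_\chi$ a compact set and $\varepsilon\in\,]0,1[$. There exist a smooth complete metric $\tilde g$ on $\mathbb R^2$ and a smooth function $\tilde f$ such that*

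$$\min\tilde f=0,\qquad (1-\varepsilon)\tilde g\le\operatorname{Hess}\tilde f\le(\kappa+\varepsilon)\tilde g,$$

*and a neighborhood of $C$ embeds isometrically in $(\mathbb R^2,\tilde g)$ with $\tilde f=f$ on it. If $\chi''\le1$, then $\tilde g$ can be taken to have nonpositive curvature.*

*Proof* Fix a smooth nondecreasing function $\lambda_1$ that equals $1$ on $]0,1/2]$ and $\kappa$ on $[1,\infty[$. Let $b_1$ solve $xb_1'=\lambda_1b_1$ with $b_1(1)=1$. For small $h>0$, use (6) with $b(x)=h^\kappa b_1(x/h)$.

Then $\lambda(x)=\lambda_1(x/h)\in[1,\kappa]$. We have $b=x^\kappa$ for $x\ge h$, so nothing changes near $C$. Also $b=a x$ for $x\le h/2$, where $0<a=O(h^{\kappa-1})$.

The last two terms of $\operatorname{Hess}f$ in (8) vanish unless $h/2\le x\le h$. In that range,

$$b\asymp h^\kappa,\quad b'=O(h^{\kappa-1}),\quad b''=O(h^{\kappa-2}),\quad \lambda'=O(h^{-1}),\quad \lambda''=O(h^{-2}).$$

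By (7) and (9), $\|\operatorname{Hess}x\|=O(h^{-1})$, and therefore $\|\operatorname{Hess}\lambda\|=O(h^{-2})$. Since $P=O(h^{2\kappa})$, the two terms have norms $O(h^{\kappa-1})$ and $O(h^{2\kappa-2})$, uniformly in $\vartheta$. This gives the Hessian bounds for small $h$.

For $x\le h/2$, put $R=x\sqrt{1+2a^2\chi}$. Substitution in (6) gives

$$g=dR^2+R^2j(\vartheta)^2d\vartheta^2,\qquad f=\frac{R^2}2,\qquad j=\frac{a\sqrt{1+a^2D}}{1+2a^2\chi}.$$

Take a compact interval $J$ whose interior contains the support of $\chi$ and $\vartheta(C)$. For small $h$ we have $\int_Jj<2\pi$. Since $j=a$ outside the support of $\chi$, we can enlarge $J$ until $\int_Jj=2\pi$.

Restrict $\vartheta$ to $J$, identify the two ends of $J$, and add one point at $x=0$. Near this point, the surface is a Euclidean disc and $f$ is half the squared distance to its center. We obtain a smooth metric and a smooth function on a plane, with minimum value $0$. The metric is complete because $x$ is proper and $1$-Lipschitz.

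Finally, $b''=b(\lambda^2-\lambda+x\lambda')/x^2\ge0$. So (9) gives $K\le0$ when $\chi''\le1$. □

We call a surface given by Lemma 3.2 a *completion* of $\Sigma_\chi$ around $C$.

It is convenient to compute with nonsmooth profiles. Call a continuous, compactly supported function $\eta\ge0$ *polygonal* if it has finitely many linear pieces, each of which has slope $1$, has slope $-1$, or is identically zero. Put $\chi=\eta^2/2$ and $y=x^\kappa\eta(\vartheta)$. The pieces of $\eta$ divide $\Sigma_\chi$ into *rising*, *falling* and *zero* strips. These are separated by gradient lines $\vartheta=\text{const}$, which we call *seams*. By (6),

$$\begin{aligned}
g&=dx^2+dy^2, & f&=\tfrac12(x^2+\kappa y^2) &&\text{on rising and falling strips},\\
g&=dx^2+x^{2\kappa}d\vartheta^2, & f&=\tfrac12x^2 &&\text{on zero strips}.
\end{aligned} \tag{11}$$

For a curve $\gamma$ in a smooth or polygonal $\Sigma_\chi$, set

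$$p=g(X,\gamma'),\qquad q=\operatorname{vol}(X,\gamma')=xb\sqrt{1+b'^2D}\;\vartheta', \tag{12}$$

where $\operatorname{vol}$ is the area form. Note that $p=(f\circ\gamma)'$ and that $q$ has the sign of $\vartheta'$.

A *geodesic* of a polygonal surface is a continuous curve that is a geodesic in each strip and meets the seams at finitely many times, at which $p$ and $q$ are continuous and $q\neq0$. It therefore keeps its speed and its angle with $X$ when it crosses a seam. The coordinates $(x,y)$ have opposite orientations on rising and falling strips. Hence, at a seam between two such strips, the velocity in the $(x,y)$-plane is reflected in the line spanned by the gradient.

**Lemma 3.3** *Let $\chi=\eta^2/2$ with $\eta$ polygonal. Let $\chi_\delta$ be profiles that converge to $\chi$ as $\delta\to0$, uniformly on $\mathbb R$ and in $C^\infty$ on compact sets containing no corner of $\eta$. Let $\gamma:[0,T]\to\Sigma_\chi$ be a geodesic whose end points are not on seams. If the initial data of geodesics $\gamma_\delta$ of $\Sigma_{\chi_\delta}$ converge to those of $\gamma$, then $\gamma_\delta$ is defined on $[0,T]$ for small $\delta$, and its functions $(x,\vartheta,p,q)$ converge uniformly to those of $\gamma$.*

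*Proof* The vector $Z=(x,\vartheta,p,q)$ determines position and velocity, and $p^2+q^2=\|X\|^2\|\gamma'\|^2$. So the geodesic equation has the form $Z'=\Phi_\delta(Z)$. By (7) and (10), every geodesic satisfies

$$|x'|\le\|\gamma'\|,\qquad |p'|\le\kappa\|\gamma'\|^2,\qquad |q'|\le\kappa\|\gamma'\|^2.$$

By (12) and $0\le D\le2\chi_\delta$, the coefficient relating $q$ to $\vartheta'$ lies locally between two positive constants independent of $\delta$. Thus the fields $\Phi_\delta$ are locally bounded, uniformly in $\delta$. Away from the seams, they converge smoothly to the field of $\Sigma_\chi$, which is smooth up to the boundary of each strip.

At each crossing of $\gamma$ we have $q\ne0$, so $|\vartheta'|$ is bounded below nearby, uniformly in $\delta$. A nearby solution therefore passes through the $h$-neighborhood of the seam in time $O(h)$, and $Z$ changes by $O(h)$ during this time. Outside these neighborhoods we apply Gronwall's inequality. Induction over the crossings gives $\limsup_{\delta\to0}\sup|Z_\delta-Z|=O(h)$, and $h$ is arbitrary. □

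On a smooth or polygonal $\Sigma_\chi$, let $y=x^\kappa\sqrt{2\chi}$. Define an angle $\psi\in[0,\pi/2[$ and a potential $\Psi$ by

$$\tan\psi=\frac{\kappa y}x,\qquad \Psi=x(\sin\psi)^{1/\kappa}.$$

Since $\|\operatorname{grad}f\|^2=x^2+\kappa^2y^2$, we have

$$\Psi=\|\operatorname{grad}f\|\,\cos\psi\,(\sin\psi)^{1/\kappa}. \tag{13}$$

On rising and falling strips, $\psi$ is the angle between the gradient and the $x$-axis. The next result is the main estimate: whatever step is announced, the surface can be continued so that $\Psi$ keeps almost the fraction $\rho$ of its value.

**Proposition 3.1** *Let $z$ be an interior point of a falling strip, and let $t>0$ and $\varepsilon\in\,]0,1[$. One can replace $\eta$ by a polygonal function that agrees with it on a neighborhood of $]-\infty,\vartheta(z)]$, so that the following holds. The geodesic with $\gamma(0)=z$ and $\gamma'(0)=-\operatorname{grad}f(z)$ has $q>0$ on $]0,t]$, the point $\gamma(t)$ is interior to a falling strip, and*

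$$\Psi(\gamma(t))>(1-\varepsilon)\rho\,\Psi(z).$$

*Proof* Let $x_0,y_0,\psi_0$ be the values at $z$, so that $0<\psi_0<\pi/2$. Prolong the falling piece of $\eta$ until it reaches zero. In this strip, the geodesic is

$$(x,y)=\big((1-s)x_0,\ (1-\kappa s)y_0\big),\qquad 0\le s\le1/\kappa.$$

It has $q>0$ for $s>0$, because $\eta'=-1$ and

$$\frac{d}{ds}\,\frac{y}{x^\kappa}=-\frac{y_0}{x_0^\kappa}\cdot\frac{\kappa(\kappa-1)s}{(1-s)^{\kappa+1}}<0.$$

Along it, $\psi$ decreases from $\psi_0$ to $0$. At the point where $\psi=\varphi$,

$$\frac x{x_0}=\frac{\kappa-1}{\kappa-\tan\varphi/\tan\psi_0}. \tag{14}$$

Next, consider a segment in a rising strip with direction $(-\cos\omega,\sin\omega)$, where $0<\omega<\pi/2$. Along it, $q>0$, the angle $\psi$ increases, and

$$x(\tan\psi+\kappa\tan\omega)=\kappa(y+x\tan\omega)\quad\text{is constant}. \tag{15}$$

Let $t_0$ be the time at which the first segment has $\psi=\psi_0/3$, and let $t_*=2/(\kappa+1)$. Then $t_0<1/\kappa<t_*$. We first construct, in three cases, a geodesic with $\Psi(\gamma(t))\ge\rho\Psi(z)$.

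PART 1. Suppose that $t_0<t\le t_*$. For $\varphi\in[0,\psi_0/3]$, change the slope of $\eta$ from $-1$ to $1$ at the point where the first segment has $\psi=\varphi$. The reflected velocity has direction $(-\cos\omega,\sin\omega)$, where $\omega=\psi_0-2\varphi\ge\varphi$. Follow it until $\psi=\omega$.

Put $A=\tan\varphi/\tan\omega$ and $B=\tan\varphi/\tan\psi_0$. By (14) and (15), the end point $z'$ satisfies

$$\frac{\Psi(z')}{\Psi(z)}=\rho\,\frac{1+A/\kappa}{1-B/\kappa}\Big(\frac{\sin\omega}{\sin\psi_0}\Big)^{1/\kappa}. \tag{16}$$

We claim that this ratio is at least $\rho$. For $\varphi=0$ it equals $\rho$. For $\varphi>0$, define

$$\Lambda(u)=\log\frac{1+uA}{1-uB},\qquad 0\le u\le1.$$

We have

$$1+A=\frac{\sin(\omega+\varphi)}{\sin\omega\cos\varphi},\qquad 1-B=\frac{\sin(\psi_0-\varphi)}{\sin\psi_0\cos\varphi},\qquad \omega+\varphi=\psi_0-\varphi.$$

Hence $\Lambda(1)=\log(\sin\psi_0/\sin\omega)$. The tangent is superadditive on $[0,\pi/2[$, so $\tan\psi_0\ge\tan\omega+2\tan\varphi$. This means that $1/B\ge1/A+2$, and therefore

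$$\Lambda''(u)=\frac1{(1/B-u)^2}-\frac1{(1/A+u)^2}\le0,\qquad 0\le u\le1.$$

Since $\Lambda(0)=0$, concavity gives $\Lambda(1/\kappa)\ge\Lambda(1)/\kappa$, which is the claim.

The travel time from $z$ to $z'$ depends continuously on $\varphi$. It equals $t_0$ for $\varphi=\psi_0/3$. For $\varphi=0$, we have $x'=-x_0$ throughout and $x(z')=\rho x_0$, so the time is $1-\rho=t_*$. Thus some $\varphi<\psi_0/3$ gives the time $t$.

PART 2. Suppose that $t\le t_0$. We keep the first segment. Both $x$ and $\psi$ decrease along it, so $\Psi(\gamma(t))\ge\Psi(\gamma(t_0))$. The claim of Part 1 with $\varphi=\psi_0/3$ gives $\Psi(\gamma(t_0))\ge\rho\Psi(z)$.

PART 3. Suppose that $t>t_*$. Follow the first segment to $y=0$, where $x=(1-1/\kappa)x_0$, and continue with a zero strip. In this strip, Clairaut's relation says that $x^\kappa\sin\omega$ is constant, where $\omega$ is the angle between $\gamma'$ and $-X$. The angle $\omega$ starts at $\psi_0$ and increases to $\pi/2$ as $x$ decreases.

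End the zero strip at a chosen value $\omega\in[\psi_0,\pi/2[$, continue with a rising strip, and stop when $\psi=\omega$. By (15), the end point satisfies

$$\frac{x(z')}{x_0}=\frac{\kappa-1}\kappa\Big(\frac{\sin\psi_0}{\sin\omega}\Big)^{1/\kappa}\frac\kappa{\kappa+1}.$$

Hence $\Psi(z')=\rho\Psi(z)$. The travel time is continuous in $\omega$ and equals $t_*$ for $\omega=\psi_0$. It tends to infinity as $\omega\to\pi/2$, because $x(z')$ stays bounded below and $y(z')=x(z')\tan\omega/\kappa$. Thus some $\omega$ gives the time $t$.

In Part 2, the end point already lies in a falling strip. In Parts 1 and 3, it is interior to a rising strip. In these two cases, change the slope of $\eta$ from $1$ to $-1$ at $\vartheta(\gamma(t-h))$, where $h>0$ is small. The geodesic crosses the new seam with $q>0$. At time $t$ it lies inside the new falling strip, and its coordinates $(x,y)$ have changed by $O(h)$. Finally, continue $\eta$ down to zero and keep it zero afterwards. For small $h$, all the assertions hold. □

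## 4 Convergence Rate

We now return to general $m$ and $L$. We begin with rules that use no trial points.

**Theorem 4.1** *Let $0<m<L$, let $\mathcal A$ be a deterministic trial-free rule, and let $n\ge1$ and $\varepsilon\in\,]0,1[$. There exist a smooth complete metric on $\mathbb R^2$, a smooth function $f$ satisfying (1), and a point $z_0\ne z^*$ such that the iterates (3) generated by $\mathcal A$ satisfy*

$$G_k\ge(1-\varepsilon)\rho^kG_0,\qquad 0\le k\le n. \tag{17}$$

*There is also such an instance with $F(z_k)\ge(1-\varepsilon)^2\rho^{2k}F(z_0)$ for $0\le k\le n$. Consequently,*

$$\min_{\mathcal A\ \text{trial-free}}e_n(\mathcal A)=\rho^n\quad\text{for every }n,\qquad \min_{\mathcal A\ \text{trial-free}}r(\mathcal A)=\rho,$$

*and the constant step $2/(m+L)$ attains both minima.*

*Proof* Put $\rho_0=(1-\varepsilon)^{1/n}\rho$. Choose $m<m'<L'<L$ so that $\kappa'=L'/m'$ satisfies $(\kappa'-1)/(\kappa'+1)>\rho_0$. We use Section 3 with $\kappa'$ in place of $\kappa$, and take $m'f$ as the cost function. By Lemma 3.2, there are completions on which $m'f$ satisfies (1) and has minimum value $0$. Only such completions are used below. A step $\alpha$ for $m'f$ is the step $m'\alpha$ for $f$.

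We construct smooth, compactly supported functions $\eta_k\ge0$ with $|\eta_k'|\le1$, together with points $z_k$. Each $\chi_k=\eta_k^2/2$ is then a profile. Writing $\vartheta_k=\vartheta(z_k)$, we require the following.

(i) We have $\eta_k>0$ and $\eta_k'=-1$ near $\vartheta_k$.

(ii) The path from $z_0$ to $z_k$ lies in $\{\vartheta\le\vartheta_k\}$, and $\mathcal A$ generates it on every completion of $\Sigma_{\chi_k}$ around this path.

(iii) We have $\Psi(z_i)\ge\rho_0^i\Psi(z_0)$ for $i\le k$.

Let $\psi^*\in\,]0,\pi/2[$ maximize $w(\psi)=\cos\psi\,(\sin\psi)^{1/\kappa'}$. For $k=0$, take a smoothed tent function $\eta_0$ and a point $z_0$ over its falling side with $\psi(z_0)=\psi^*$.

Suppose that (i)–(iii) hold for $k$. By Definition 2.1, the rule takes the same step $\alpha_k$ on all the completions in (ii). Take a polygonal function that agrees with $\eta_k$ near $\vartheta_k$, and apply Proposition 3.1 at $z_k$ with $t=m'\alpha_k$. We obtain a polygonal function $\eta$ and a geodesic $\gamma$ with $\Psi(\gamma(t))>\rho_0\Psi(z_k)$.

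Let $\eta^\delta$ be the convolution of $\eta$ with an even nonnegative mollifier supported in $[-\delta,\delta]$. It is $1$-Lipschitz and equals $\eta$ outside the $\delta$-neighborhoods of the corners. For small $\delta$, define the smooth function

$$\eta_{k+1}=\eta_k\ \text{ on }]-\infty,\vartheta_k],\qquad \eta_{k+1}=\eta^\delta\ \text{ on }[\vartheta_k,\infty[.$$

It agrees with $\eta_k$ on a neighborhood of $]-\infty,\vartheta_k]$. The germs along the old path are therefore unchanged, and so are $\alpha_0,\dots,\alpha_k$.

The new geodesic from $z_k$ coincides with $\gamma$ on an initial time interval. By Lemma 3.3, for small $\delta$ it has $q>0$ on $]0,t]$, so $\vartheta$ increases along it. By the same lemma, its end point $z_{k+1}$ is as close to $\gamma(t)$ as we wish. This proves (i)–(iii) for $k+1$.

Take a completion of $\Sigma_{\chi_n}$ around the whole path. By (13), (iii) and the choice of $\psi^*$,

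$$\frac{G_k}{G_0}=\frac{\Psi(z_k)}{\Psi(z_0)}\cdot\frac{w(\psi^*)}{w(\psi(z_k))}\ge\rho_0^k\ge(1-\varepsilon)\rho^k,\qquad k\le n.$$

This is (17). For function values, note that

$$\frac{\Psi^2}{2f}=\frac{(\sin\psi)^{2/\kappa'}}{1+\tan^2\psi/\kappa'}$$

depends only on $\psi$ and tends to zero at both ends of $]0,\pi/2[$. We repeat the argument with $\psi^*$ a maximizer of this function. The formulas for the minima follow from (17) and Lemma 2.1. □

**Remark 4.1** Multiplying the surface by $\mathbb R^{d-2}$ and adding $\frac m2\|\cdot\|^2$ to the cost function gives the same result in every dimension $d\ge2$.

**Remark 4.2** Consider the method of [6] with steepest descent directions. Lemma 2.1 improves its factor to $\rho$ for suitable $B_k$ and $\sigma$. Theorem 4.1 shows that no choice of $B_k$ computed along the path, even the exact Hessian, gives the steps $s_k$ a better worst-case factor. On the corresponding instance, the method satisfies (17) until (4) first rejects a trial step. The theorem says nothing about later iterations.

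We next consider the exact line-search, in which $\alpha_k$ minimizes $\alpha\mapsto f(\exp_{z_k}(\alpha d_k))$.

**Theorem 4.2** *Let $0<m<L$, $n\ge1$ and $\varepsilon\in\,]0,1[$. There exist a smooth Hadamard surface, a smooth function $f$ satisfying (1), and a point $z_0\ne z^*$ such that steepest descent with the exact line-search satisfies*

$$G_k\ge(1-\varepsilon)\rho_{\rm ex}^kG_0,\qquad F(z_k)\ge(1-\varepsilon)^2\rho_{\rm ex}^{2k}F(z_0),\qquad 0\le k\le n.$$

*Moreover, $\rho_{\rm ex}>\rho$. Hence the worst-case R-linear factor of the exact line-search is strictly larger than that of the constant step $2/(m+L)$.*

*Proof* Since $\rho_{\rm ex}$ is continuous in $\kappa$, we can shrink $[m,L]$ slightly and rescale, as in the proof of Theorem 4.1. By Lemma 3.2, it is then enough to obtain the estimates on some $\Sigma_\chi$ with $\chi''\le1$.

Start inside a falling strip with angle $\psi_0<\pi/4$, and put $\tau=\tan\psi_0$. Use the path of Part 3 in the proof of Proposition 3.1 with $\omega=\pi/2-\psi_0$, but stop in the rising strip when $\psi=\psi_0$. At this point the gradient has direction $(\cos\psi_0,\sin\psi_0)$ and the velocity has direction $(-\sin\psi_0,\cos\psi_0)$. So $p=0$, and the point is the result of the exact line-search.

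By Clairaut's relation and (15), the coordinate $x$ has been multiplied by

$$Q(\tau)=\frac{\kappa-1}{\kappa}\cdot\tau^{1/\kappa}\cdot\frac{\kappa/\tau}{\tau+\kappa/\tau}=\frac{(\kappa-1)\tau^{1/\kappa}}{\kappa+\tau^2}.$$

The angle $\psi$ has returned to its initial value. Hence $\|\operatorname{grad}f\|$ is multiplied by $Q(\tau)$ and $f$ by $Q(\tau)^2$. Logarithmic differentiation shows that $Q$ has a unique maximum on $]0,\infty[$, at $\tau^2=\kappa/(2\kappa-1)<1$. The maximum value is $\rho_{\rm ex}$. Since $Q(1)=\rho$, we get $\rho_{\rm ex}>\rho$. We start with this value of $\tau$.

To repeat the step, change the slope of $\eta$ from $1$ to $-1$ at a time $h$ before the end point. At the new seam, $p$ is negative and of size $O(h)$, and $p'\ge\|\gamma'\|^2$. So the new line minimizer is interior to the falling strip, and its coordinates $(x,y)$ differ from the old ones by $O(h)$. Its angle is still below $\pi/4$. After $n$ repetitions with small $h$, the ratios of consecutive gradient norms and function values are as close to $\rho_{\rm ex}$ and $\rho_{\rm ex}^2$ as we wish.

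The resulting polygonal function $\eta$ consists of tents separated by zero pieces. The function $\chi=\eta^2/2$ is $C^1$ at the feet of the tents and has concave corners at their peaks. So $\chi''\le1$ in the sense of distributions. Its mollifications $\chi_\delta$ satisfy $\chi_\delta\ge0$ and $\chi_\delta''\le1$. They are profiles, because

$$0\le\chi_\delta\big(\vartheta-\chi_\delta'(\vartheta)\big)\le\chi_\delta(\vartheta)-\tfrac12\chi_\delta'(\vartheta)^2.$$

No iterate lies on a seam. Apply Lemma 3.3 to each of the $n$ steps in turn, on a time interval that extends slightly beyond the line minimizer. Since $p$ is strictly increasing, its zero converges as $\delta\to0$. Thus the first $n$ iterates on $\Sigma_{\chi_\delta}$ converge to those on the polygonal surface, and a small $\delta$ gives the result. □

**Remark 4.3** As $\kappa\to\infty$,

$$\rho=1-\frac2\kappa+O(\kappa^{-2}),\qquad \rho_{\rm ex}=1-\frac{3+\log2}{2\kappa}+O(\kappa^{-2}).$$

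So the gap persists in the leading term. Since the surface depends on $n$, there is no conflict with local asymptotic rates on a fixed manifold, such as that of [4].

Finally, we show that a different use of trial points does beat $\rho$. Given $a\in\,]0,1]$, define

$$E=\|\operatorname{grad}f\|^2+amF,\qquad W=\|\operatorname{grad}f\|^2-2mF.$$

By (2), we have $W\ge0$ and $\|\operatorname{grad}f\|^2\le E\le\frac32\|\operatorname{grad}f\|^2$.

**Algorithm 4.1** (Backtracking with Known Optimal Value)

Step 1. Choose $z_0\in M$, $a\in\,]0,1]$ and $\rho_1\in\,]0,\rho[$. Put $k=0$.

Step 2. Compute the trial point $z'=\exp_{z_k}\big(\frac2{m+L}d_k\big)$.

Step 3. If $E(z')\le\rho_1^2E(z_k)$, put $z_{k+1}=z'$, increase $k$ by one, and return to Step 2.

Step 4. Otherwise, discard $z'$ and take two steps (3) with $\alpha_k=1/L$ and $\alpha_{k+1}=1/m$. Increase $k$ by two and return to Step 2.

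The analysis uses two lemmas. In both, $(M,f)\in\mathcal F(1,\kappa)$ and the notation is that of (5). We write $F(t)$ and $W(t)$ for the values at $\gamma(t)$.

**Lemma 4.1** *For every $\theta\in\,]0,1[$,*

$$\|Y(1)\|\le\exp\Big(\frac{\kappa-1}\theta\Big)\sqrt{W(0)}+(\kappa-1)\theta\|e\|.$$

*Proof* Let $v(t)=(H(t)-I)e$ and $V(t)=\int_0^tv$. Then $Y=(1-t)e-V$. Since $0\le H-I\le(\kappa-1)I$, we have $\|v\|^2\le(\kappa-1)\langle e,v\rangle$. By (5),

$$W'=-2\langle Y,v\rangle=-2(1-t)\langle e,v\rangle+(\|V\|^2)'.$$

Put $c=(\kappa-1)/(2\theta)$. Integrating and using $W\ge0$, we get

$$\int_0^t\|v\|^2\le c\,\big(W(0)+\|V(t)\|^2\big),\qquad 0\le t\le1-\theta.$$

On the other hand,

$$\|V(t)\|^2=2\int_0^t\langle V,v\rangle\le\frac1{2c}\int_0^t\|v\|^2+2c\int_0^t\|V\|^2.$$

Together these give $\|V(t)\|^2\le W(0)+4c\int_0^t\|V\|^2$. By Gronwall's inequality, $\|V(1-\theta)\|\le\exp(2c)\sqrt{W(0)}$. The result follows because $Y(1)=-V(1)$ and $\|v\|\le(\kappa-1)\|e\|$. □

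**Lemma 4.2** *Let $\|e\|=1$ and $t_*=2/(\kappa+1)$. Define $\xi\in[0,1]$ by $\|Y(t_*)\|^2=\rho^2(1-\xi^2)$. There is a constant $C_1$, depending only on $\kappa$, such that*

$$F(t_*)-\rho^2F(0)+\frac{1-\rho^2}2\,W(1/\kappa)\le C_1\xi. \tag{18}$$

*Proof* Write $H(t)e=\frac{\kappa+1}2e+\frac{\kappa-1}2u(t)$, so that $\|u(t)\|\le1$. By (5), $Y(t_*)=-\rho\bar u$, where $\bar u$ is the mean of $u$ over $[0,t_*]$. Choose a unit vector $u_0$ with $\bar u=\|\bar u\|u_0$. The mean of $\|u-u_0\|^2$ is at most $2-2\|\bar u\|\le2\xi^2$.

The left side of (18) equals

$$\Delta(u)=F(t_*)-F(0)+(1-\rho^2)\Big(\tfrac12\|Y(1/\kappa)\|^2+F(0)-F(1/\kappa)\Big).$$

By (5), this depends only on $e$ and on the restriction of $u$ to $[0,t_*]$. On functions with $\|u(t)\|\le1$, it is Lipschitz in the $L^2$ norm, with a constant depending only on $\kappa$. It remains to show that $\Delta(u_0)=0$.

Choose a symmetric orthogonal map $U$ with $Ue=u_0$. The constant function $u_0$ arises from a Euclidean quadratic with Hessian $\frac{\kappa+1}2I+\frac{\kappa-1}2U$, whose eigenvalues belong to $\{1,\kappa\}$. For this quadratic, $F(t_*)=\rho^2F(0)$ and $W(1/\kappa)=0$. Hence $\Delta(u_0)=0$. □

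**Theorem 4.3** *For every $\kappa>1$, there exist $a\in\,]0,1]$ and $\rho_1\in\,]0,\rho[$, depending only on $\kappa$, such that Algorithm 4.1 satisfies*

$$G_n\le\sqrt{3/2}\;\rho_1^{\,n-1}G_0,\qquad n\ge1,$$

*for every $(M,f)\in\mathcal F(m,L)$ and every $z_0\in M$.*

*Proof* Rescale so that $m=1$. Choose $\theta\in\,]0,1[$, and then $\varepsilon_0>0$, so small that

$$\exp\Big(\frac{\kappa-1}\theta\Big)\sqrt{\varepsilon_0}+(\kappa-1)\theta\le\frac{\rho^3}4. \tag{19}$$

Next choose $a\in\,]0,1]$ so small that

$$c_0:=\frac{a(1-\rho^2)\varepsilon_0}2-\frac{a^2C_1^2}{4\rho^2}>0.$$

Put $\rho_1^2=\max\{\rho^2/2,\ \rho^2-2c_0/3\}$.

Consider Step 2 at a point $z_k\neq z^*$. Multiplying $g$ and $f$ by the same constant, we may assume that $G_k=1$. Let $z''=\exp_{z_k}(d_k/L)$. If $W(z'')>\varepsilon_0$, then Lemma 4.2 gives

$$E(z')-\rho^2E(z_k)\le-\rho^2\xi^2+aC_1\xi-\frac{a(1-\rho^2)\varepsilon_0}2\le-c_0\le-\frac{2c_0}3E(z_k).$$

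In this case the trial point is accepted.

Therefore a rejection implies $W(z'')\le\varepsilon_0$. After a rejection, $z_{k+1}=z''$, and $G_{k+1}\le1$ by Lemma 2.1. Lemma 4.1 at $z''$ and (19) give $G_{k+2}\le\rho^3/4$. Hence

$$E(z_{k+2})\le\frac3{32}\rho^6\le\rho_1^6E(z_k). \tag{20}$$

It follows that $E(z_k)\le\rho_1^{2k}E(z_0)$ at every visit to Step 2. The intermediate points of Step 4 satisfy $G_{k+1}\le G_k$. The bounds $G_k^2\le E(z_k)\le\frac32G_k^2$ now give the result. □

**Remark 4.4** An accepted trial costs one evaluation of $f$ and its gradient, and a rejection together with Step 4 costs three. By (20), the factor $\rho_1$ therefore also holds per evaluation. We have not tried to optimize $\rho_1$.

## 5 Conclusions

For steepest descent on complete Riemannian manifolds under the Hessian bounds (1), with no bound on the curvature, the constant step $2/(m+L)$ is optimal among all deterministic trial-free rules. For the gradient norm, this holds exactly, for every condition number and every number of steps. The exact line-search has a strictly larger worst-case factor, already on Hadamard surfaces. A backtracking rule that knows the optimal value has a strictly smaller one.

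Three questions remain open. The folds in Part 1 of Proposition 3.1 create positive curvature, and we do not know whether Theorem 4.1 holds on Hadamard manifolds. Our argument does not cover randomized rules. We also do not know the best factor attainable with trial points, even for the test (4).
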